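# Pruning Game Trees Can Cost a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang (2015) unified α-β and MT-SSS* in a family of rollout algorithms with a single constraint: a rollout never enters a node whose window is empty. We show that this constraint can exclude every near-optimal algorithm. We construct non-uniform game trees with $n$ leaves and rewards in $\{0,1\}$ on which every policy in the family needs at least $n^\gamma$ times as many leaf evaluations as the best zero-error randomized algorithm. Cost is measured in expectation on the worst input, and $\gamma>0$ is a small constant. The policy may be randomized and may depend on the whole history of the search. The faster algorithm evaluates leaves that it has already proved irrelevant, and uses them to decide where to search next.

## Introduction

Exact game-tree search rests on pruning. Once the known rewards show that a subtree cannot affect the root, the subtree is abandoned. Search algorithms differ mainly in the order in which they visit the remaining nodes.

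Huang (2015) made this view precise. His rollout family fixes the pruning rule and leaves the order to an arbitrary policy. He proved that all policies are correct, identified two that implement versions of α-β and MT-SSS*, and proposed a third that incorporates UCT. It is natural to ask how far better policies can take us. In particular, does the family always contain a near-optimal algorithm?

For deterministic worst-case cost, skipping an irrelevant leaf is harmless, since the algorithm can make up its reward. This argument fails for randomized algorithms. The set of pruned leaves depends on the coin flips, so the made-up input does too, and the bound on expected cost no longer applies. Earlier separations show that *depth-first* search can be suboptimal (Vereshchagin 1998; Amano 2010; Ito and Suzuki 2024). They do not cover rollouts, which may move to another subtree after every evaluation.

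In this paper we answer the question in the negative. Specifically,

- We give a small tree with priced leaves in which every optimal randomized algorithm for proving a win must sometimes evaluate a pruned leaf.
- We amplify this example to a polynomial gap on ordinary trees, where every evaluation costs one. The lower bound assumes only that the search stays out of subtrees already proved to be wins.
- We deduce a polynomial gap in worst-case expected cost for all policies of Huang's family.

## Preliminaries

### Game tree model

The shape and labels of the tree are known. An *input* assigns a reward in $\{0,1\}$ to each leaf, so MAX is $\vee$ and MIN is $\wedge$. A *$z$-input* gives the root the value $z$.

A *strategy* is a deterministic adaptive rule for reading distinct leaves. It may stop at any time. It is *complete* if its reads always determine the root value. An *algorithm* is a distribution over complete strategies. We write $\mathrm{Opt}(T)$ for the least worst-case expected number of reads of an algorithm on $T$. If everything outside a subtree is fixed, a strategy *induces* a strategy on that subtree.

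A node is *won* once the leaves read so far force its value to be 1. A strategy is *pruning* if it never reads a leaf below a won node. A pruning algorithm uses only pruning strategies.

In a *priced* tree, a leaf with price $(c_0,c_1)$ costs $c_z$ to read when its reward is $z$. Let $Q(F)$ be the least worst-case expected cost of an algorithm over the 1-inputs of $F$. Let $P(F)$ be the same quantity for pruning algorithms. By the minimax theorem (Yao 1977), each quantity has a *hard distribution* on 1-inputs, under which every complete strategy of its class costs at least that much on average.

### The rollout family

Algorithm 1 restates Huang's family. He initializes each stored interval $[v_s^-,v_s^+]$ to $[-\infty,+\infty]$. For win/loss games one may also start from $[0,1]$, and our results hold under both conventions. Note that a won node has $v_s^-=1$.

**Algorithm 1: The rollout family.** While $v^-_{root}<v^+_{root}$:

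1. For each node $c$, let $\alpha_c$ be the largest $v^-$ and $\beta_c$ the smallest $v^+$ on the path from the root to $c$.
2. Descend from the root to a leaf, letting the policy choose among children $c$ with $\alpha_c<\beta_c$.
3. Read the leaf, and back up both bounds along the path by the minimax rule.

Let $\mathrm{Roll}(T)$ be the least worst-case expected number of reads of Algorithm 1, over all randomized and history-dependent policies.

### Randomized depth-first search

We recall a construction of Saks and Wigderson (1986) for binary priced trees. At an $\vee$ node with children $G_1,G_2$, put
$$c_0=c_0(G_1)+c_0(G_2),\qquad \omega_i=c_0(G_i)/c_0,$$
$$c_1=\omega_1c_1(G_1)+\omega_2c_1(G_2)+\omega_1\omega_2c_0,\qquad \lambda=\frac{c_1(G_1)-c_1(G_2)+c_0(G_2)}{c_0}.$$
At an $\wedge$ node, exchange the subscripts of $c_0$ and $c_1$. The tree is *regular* if $0<\lambda<1$ at every node.

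The algorithm SW searches a regular tree depth-first, independently choosing $G_1$ first with probability $\lambda$ at each node. At an $\vee$ node we have
$$c_1=c_1(G_1)+(1-\lambda)c_0(G_2)=c_1(G_2)+\lambda c_0(G_1).$$
By induction, SW costs at most $c_z$ on a $z$-input. Equality holds exactly on the *reluctant* inputs, where no $\vee$ node has two 1-children and no $\wedge$ node has two 0-children.

For the matching lower bound, define a random pair $(X_0,X_1)$ of a 0-input and a 1-input. At a leaf the pair is $(0,1)$. At an $\vee$ node, draw independent pairs for the children. The input $X_0$ uses both 0-inputs, and $X_1$ switches one child to its 1-input, choosing $G_i$ with probability $\omega_i$. The $\wedge$ case is dual.

The two inputs differ in one leaf, the *pivot*. Every reluctant input occurs, and each leaf of its unique minimal certificate is the pivot with positive probability. Let $\mathrm{hit}(\tau)$ be the probability that a strategy $\tau$ reads the pivot. This is the same on $X_0$ and on $X_1$.

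The following inequality is due to Saks and Wigderson. We include a proof because we need its equality case.

**Lemma 1.** *In a regular tree, $\mathbb E\,\mathrm{cost}(\tau,X_z)\ge c_z\,\mathrm{hit}(\tau)$ for $z=0,1$. If the root is $\vee$ and equality holds for $z=1$, then:*

*(i) on $X_0$, $\tau$ reads the pivots of both children or of neither;*

*(ii) when one child is fixed to a reluctant 1-input, the strategy induced on the other attains equality for $z=0$.*

*The dual statements hold for $\wedge$.*

*Proof.* We use induction. Leaves are trivial, and by duality we consider only $\vee$. On $X_0$, let $h_i$ be the probability of reading the pivot of $G_i$, and $f_i$ the probability that it is the first of the two pivots to be read. Then $\mathrm{hit}(\tau)=\omega_1h_1+\omega_2h_2$, and the case $z=0$ follows by addition.

Switching one child does not change the run until its pivot is read. Hence
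$$\mathbb E\,\mathrm{cost}(\tau,X_1)\ge\omega_1\big(c_1(G_1)h_1+c_0(G_2)f_2\big)+\omega_2\big(c_1(G_2)h_2+c_0(G_1)f_1\big).$$
Suppose by symmetry that $h_1\ge h_2$. The right side exceeds $c_1\mathrm{hit}(\tau)$ by
$$\omega_1\omega_2c_0\big[(f_1+f_2-h_1)+\lambda(h_1-h_2)\big]\ge0 .$$
Equality forces $h_1=h_2=f_1+f_2$, which is (i). It also forces equality in each use of the induction hypothesis, which gives (ii). □

## A Lower Bound for the Whole Family

**Theorem 1.** *There are a constant $\gamma>0$ and arbitrarily large game trees $T$, with rewards in $\{0,1\}$, such that*
$$\mathrm{Roll}(T)\ge n^\gamma\,\mathrm{Opt}(T),$$
*where $n$ is the number of leaves.*

The construction starts from the tree
$$u\vee\Big(v\wedge\big(p\vee(q\wedge(y\vee x))\big)\Big),\tag{1}$$
in which $u$ and $v$ are expensive and $x$ is very cheap. After $x=1$ has been read, $y$ cannot affect any internal node. Nevertheless, the reward of $y$ affects how much the algorithm pays under *other* outcomes of its coin flips. Reading $y$ therefore tells it which order of $u$ and $v$ it can afford on this input. This leads to the following result.

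**Theorem 2.** *There is a tree $f$ with 26 leaves, each priced $(2w,w)$ for some positive integer $w$, such that $P(f)>Q(f)$.*

Amplifying this gap takes more than substituting $f$ into itself. A pruning algorithm might become almost certain that a large subtree is a win, omit the last read, and so avoid the cutoff. We prevent this by building subtrees that give almost no warning before they are won.

**Theorem 3.** *There are constants $\rho_*>\sigma_*\ge1$, an integer $n_*\ge2$, and trees $F_d$ with $n_*^d$ leaves for all $d\ge0$, such that $\mathrm{Opt}(F_d)\le2\sigma_*^d$. Moreover, $F_d$ has distributions $\mu_z$ on its $z$-inputs under which every pruning strategy satisfies*
$$\Pr_{\mu_1}[\text{the root is won}]\le \mathbb E_{\mu_0}[\text{reads}]/\rho_*^d+1/16 .$$

Theorems 2 and 3 are proved in the next two sections. To deduce Theorem 1 we need one more step, because Algorithm 1 can still enter a won subtree through the window $(1,+\infty)$.

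*Proof of Theorem 1.* Let $K=64n_*^{2d}$. Obtain $T$ by replacing each leaf of $F_d$ with an $\vee$ of $K$ *pairs*, each pair being an $\wedge$ of two leaves. Then $n=128n_*^{3d}$ and $\mathrm{Opt}(T)\le4K\sigma_*^d$.

When Algorithm 1 reads the second leaf of a pair, the pair has $v^+\le1$. Thus $\alpha<\beta\le1$, and no ancestor is won.

Encode a reward $z$ of $F_d$ by making each pair independently 01 or 10 with equal probability. If $z=1$, change one uniformly chosen pair to 11. By symmetry, the answers to any strategy can be generated from a string $e\in\{0,1\}^K$. The first read in pair $i$ returns $e_i$ and the second returns $1-e_i$. The exception is one uniformly chosen $i^*$ with $e_{i^*}=1$, where the second read returns $z$. For $z=0$ the string is uniform. For $z=1$ it has density $2|e|/K$ relative to uniform.

We simulate this by taking $e$ uniform subject to $|e|\ge K/4$, and reading $z$ only at the second read in pair $i^*$. By Cauchy–Schwarz and Chebyshev, the total variation error per leaf of $F_d$ is at most $1/(2\sqrt K)+4/K\le1/\sqrt K$. The total error is at most $1/8$. By the observation on second reads, the simulation is a randomized pruning strategy on $F_d$.

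Now take a policy with worst-case expected cost $C$, and stop it after $\lfloor 8C\rfloor$ reads. By Markov's inequality, the simulation wins the root with probability at least $3/4$ on every 1-input.

To bound its cost, fix everything except $i^*$ in one gadget. Suppose the policy would make $j$ second reads in pairs with $e_i=1$ if they all returned 0. Then $z$ is read with probability $j/|e|\le4j/K$, while the policy makes at least $j/2$ reads in the gadget on average. Summing over gadgets, the simulation reads at most $64C/K$ leaves of $F_d$ on average.

Theorem 3 gives $C\ge K\rho_*^d/100$. Hence $\mathrm{Roll}(T)/\mathrm{Opt}(T)\ge(\rho_*/\sigma_*)^d/400$. Any positive $\gamma<\log(\rho_*/\sigma_*)/(3\log n_*)$ works for large $d$. □

## Proof of Theorem 2

Put $M=1000$, and price the leaves of (1) as follows.

| Leaf | $u$ | $v$ | $p$ | $q$ | $y$ | $x$ |
|---|---|---|---|---|---|---|
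| $c_0$ | $M$ | $M^2$ | $2t$ | $2$ | $2$ | $2\varepsilon$ |
| $c_1$ | $M$ | $M^2$ | $3t$ | $1$ | $3$ | $\varepsilon$ |

We first set $\varepsilon=0$ and ask how often an optimal algorithm must read $x$. A small positive $\varepsilon$ will then turn a difference in frequency into a difference in cost.

With $x=0$ the tree becomes $u\vee V$, where
$$V=v\wedge S,\qquad S=p\vee N,\qquad N=q\wedge y .$$
We use the same node names in the full tree. For $1/2\le t\le3/5$, the five-leaf tree is regular. Indeed, $N$ has costs $(11/4,4)$, and the probabilities that SW puts $y$, $N$, $S$ and $V$ before their siblings are, respectively,
$$\frac14,\qquad\frac{4-t}{11/4+2t},\qquad\frac{c_0(S)}{M^2+c_1(S)},\qquad a_0=\frac{M^2+c_1(S)}{M+c_0(V)} .$$
Here $c_0(S)=11/4+2t$, $c_1(S)<5$ and $M^2<c_0(V)<M^2+1$. The 1-cost of the root is
$$R=M+a_0c_0(V)=M^2+c_1(S)+(1-a_0)M .$$

Define
$$\eta=3+2t-c_1(S)=\frac{2t(4-t)}{11/4+2t}-1 .$$
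It vanishes at $t_0=(6-\sqrt{14})/4\approx0.565$. We take a rational $t$ slightly above $t_0$, so that $\eta$ is positive and as small as needed.

Let $\pi$ be the law of $X_1$ for the five-leaf tree, extended by $x=0$. Six inputs play a special role.

| Input | $uvpqyx$ | Probability under $\pi$ |
|---|---|---|
| $I_1$ | 010110 | $>2/3$ |
| $I_2$ | 011100 | $>1/6$ |
| $I_3$ | 110100 | $<1/M$ |
| $I_4$ | 100110 | $>1/(2M)$ |
| $J$ | 010101 | $0$ |
| $J'$ | 100111 | $0$ |

The bounds follow from $1/(M+2)<\pi(u=1)<1/M$ and $\pi(v=0\mid u=1)>0.99$. Given $S=1$, the patterns $pqy=011$ and $110$ have probabilities at least $0.69$ and $0.2$.

Call an algorithm *tight* if it costs at most $R$ on every 1-input when $\varepsilon=0$. Call it *cautious* if it stops once the root is determined and never reads $y$ after finding $x=1$. Let $\chi$ be the probability that it reads $x$ on an input drawn from $\pi$.

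**Proposition 1.** *Every tight cautious algorithm has $\chi\ge a_0\pi(I_3)+1.5\,\eta/M$.*

*Proof.* By Lemma 1, every strategy in its support has $\pi$-cost exactly $R$. Consequently the algorithm costs exactly $R$ on every input in the support of $\pi$. For such a strategy $\tau$, put $a=0$ if $u$ is the first leaf other than $x$ that it reads when $x=0$. Put $a=1$ otherwise.

*Step 1: $\mathbb E\,a=a_0$.* Let $\tau_1$ be the strategy on $V$ obtained by setting $x=0$ and stopping $\tau$ just before it reads $u$. With $(X_0,X_1)$ the pair for $V$, we have
$$R\ge\pi(u=1)\big(M+\mathbb E\,\mathrm{cost}(\tau_1,X_0)\big)+\pi(u=0)\big(c_1(V)+M\Pr[\tau_1\text{ does not win }V\text{ on }X_1]\big).$$
We also have
$$\mathbb E\,\mathrm{cost}(\tau_1,X_0)\ge c_0(V)\,\mathrm{hit}(\tau_1),\qquad \Pr[\tau_1\text{ wins }V\text{ on }X_1]\le\mathrm{hit}(\tau_1).$$
Substituting these bounds gives exactly $R$, so both are equalities. This has two consequences.

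(A) On each reluctant 1-input of $V$, $\tau_1$ reads all of the minimal certificate or none of it.

(B) If $v=0$ and $pqy$ is 001 or 010, then $\tau_1$ reads both zeros among $p,q,y$ or neither. This follows from Lemma 1(ii) at $V$ and then Lemma 1(i) at $S$.

Suppose $a=1$, so that $\tau_1$ always reads something. Suppose also that it fails to win $V$ on some reluctant 1-input. By (A), it reads no certificate leaf there, and in particular not $v$.

- If $pqy=011$, it reads only $p$. It then does the same on 001, contradicting (B).
- If $pqy=101$, it does not read $p$, so its run on 001 is the same. By (B) it reads only $y$. It then does the same on 011, contradicting (A).
- If $pqy=110$, exchange $q$ and $y$ in the previous case.

Thus $\mathrm{hit}(\tau_1)=a$, and the $\pi$-cost of $\tau$ given $u=1$ is $M+a\,c_0(V)$. The average of this cost is $R$, so $\mathbb E\,a=a_0$.

*Step 2: an inequality for each strategy.* Define
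$$g=3+2t+M^2+(1-a)M-\mathrm{cost}(\tau,J),\qquad l=\mathrm{cost}(\tau,J')-\mathrm{cost}(\tau,I_4).$$
Tightness and Step 1 give $\mathbb E\,g\ge\eta$ and $\mathbb E\,l\le0$. It therefore suffices to prove
$$\chi(\tau)\ge a\,\pi(I_3)+1.5\,g/M-0.6\,l/M^2.\tag{2}$$

The strategy must read $v,q,x$ on $J$, and $u$ on $J'$. The leaves $p,q,y$ together cost at most 7, so $l\ge-M^2-7$. If $x$ is not read on $I_4$, then $l=0$. If $x$ is read on $I_4$ but not on $I_1$, then $v$ is read before $x$ on $I_4$, since reading $u$ would end the run. In that case $v$ is also read on $J'$, and $l\ge-7$.

Case 1: $x$ is read on neither $I_1$ nor $I_2$. Apart from $x$, the input $J$ differs from $I_1$ only in $y$, from $I_2$ only in $p$, and from $I_3$ only in $u$. So $y$ and $p$ are read on $J$. If $a=0$, then $u$ is read too. Hence $g\le0$. If $a=1$ and $x$ is not read on $I_3$, then $u$ is read on $J$, and $g\le-M$. The first two terms of (2) are therefore bounded by the contribution of $I_3$ to $\chi(\tau)$. The last term is bounded by the contribution of $I_4$, since $4.2/M^2<\pi(I_4)$.

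Case 2: $a=0$ and $u$ is not read on $J$. Then $x$ is the very first read, so $\chi(\tau)=1$. Since $\tau$ is cautious, its runs on $J$ and $J'$ agree until it reads $v$. It thus pays at least $M^2+M$ on $J'$, but only $M$ on $I_4$. So $l\ge M^2$ and $g\le M+7$, and the right side of (2) is below 1.

Case 3: neither case applies. Then $g\le7$. If $x$ is read on $I_1$, then $\chi(\tau)>2/3$, while the right side is below $0.62$. Otherwise $x$ is read on $I_2$ and $l\ge-7$. Then $\chi(\tau)>1/6$, while the right side is below $0.02$. □

**Proposition 2.** *For all sufficiently small $\eta>0$, some tight algorithm has $\chi\le a_0\pi(I_3)+1.1\,\eta/M$.*

*Proof.* We use two auxiliary procedures.

SHORT is used only when $x=1$ is known. It follows SW at the top two nodes, and evaluates $S$ by reading $q$ and then, if $q=0$, reading $p$. This costs $2+2t<c_0(S)$ if $S=0$, and at most $2+3t\le c_1(S)-1/3$ if $S=1$. So SHORT costs less than $R$ on 1-inputs, and at most $R-1/3$ on those with $u=0$.

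BASE follows SW as if $x=0$, with one correction. When it has found both $p=0$ and $y=0$, it reads $x$. If $x=1$, it takes the value of $S$ from $q$, reading $q$ if necessary. If at that point $q$ and $v$ are both unread, then with probability $1/(4M^2)$ it reads $v$ first, and skips $q$ if $v=0$. We call this the *swap*. Under $\pi$, BASE reads $x$ only on $I_3$, and does so there with probability $a_0$.

BASE has the same cost as SW unless $x=1$ and $p=y=0$. Consider such 1-inputs. If $q=0$, evaluating $S$ without the swap costs $c_0(S)-1/4$, and the swap adds at most $1/4$. So the total is at most $R$.

If $q=1$, we call the input a *trap*. Without the swap, $S$ then costs $c_1(S)+\eta$. The trap $J$ costs $R+\eta$. The other two traps cost at most $R+\eta-s$, where $s>0$ stays bounded away from zero as $\eta\to0$. For $uv=10$ the saving comes from the swap. For $uv=11$ it comes from both children of the root being 1.

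Algorithm 2 uses this slack to remove the excess on $J$. Its parameters are
$$r_1=\eta/M,\qquad r_2=8r_1/M^2,\qquad r_3=3Mr_2 .$$

**Algorithm 2: A search that reads a pruned leaf.** Draw the orders of BASE. Choose disjoint events $E_1,E_2,E_3$ of probabilities $r_1,r_2,r_3$, independently of the choices inside $S$. Event $E_1$ occurs only when the orders put $u$ first, $E_2$ occurs only when they put $v$ first, and $E_3$ is independent of the orders. If none occurs, run BASE. Otherwise read $x$, and run BASE if $x=0$. If $x=1$:

1. On $E_1$, evaluate $S$ at once as BASE would, without the swap. **This may read the pruned leaf $y$.** If the input is a trap, read $v$.
2. On $E_2$, read $u$.
3. On $E_3$, run SHORT.

If the root is still undetermined, finish with BASE, reusing the known rewards.

The events exist when $\eta$ is small, and costs on inputs with $x=0$ are unchanged. For 1-inputs with $x=1$ there are three cases.

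- If $u=0$, then $E_2$ adds at most $r_2M$, which is offset by the saving $r_3/3$ on $E_3$. Event $E_1$ changes the cost only on $J$, where it saves $r_1M=\eta$.
- If $u=1$ and the input is not a trap, then $E_1$ adds at most $7r_1$, while $E_2$ saves at least $r_2(M^2-M)\ge7r_1$.
- On the two traps with $u=1$, the changes add $O(\eta)$, which the slack $s$ absorbs.

So Algorithm 2 is tight. Finally, $r_1+r_2+r_3<1.1\,\eta/M$. □

**Proposition 3.** *When $\varepsilon=0$, $\pi$ is the only distribution on 1-inputs under which every complete strategy costs at least $R$.*

*Proof.* Let $\mu$ be such a distribution. Reading $x$ and then running SW or SHORT costs $R$ on the support of $\pi$ and less on all other 1-inputs. So $\mu$ lives on that support. Since SW mixes all 16 depth-first orders, each of them has $\mu$-cost exactly $R$.

Split the support into the contexts $uv=01,11,10$. Depending on the top two orders, $S$ is evaluated in the first context, in the first two, or in all three. So within each context, the four orders of $S$ have equal $\mu$-weighted cost. Reverse the order at one node at a time, first at $N$ and $S$ within each context, and then at $V$ and the root. Each resulting equation says that the two children are the deciding child with weights in the ratio $\omega_1:\omega_2$. These ratios define $\pi$. □

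*Proof of Theorem 2.* Fix $t$ as in Proposition 2. Let $P_\varepsilon$ and $Q_\varepsilon$ be the optimal worst-case costs on 1-inputs of cautious and of arbitrary algorithms. Both lie in $[R,R+2\varepsilon]$.

An optimal cautious algorithm satisfies $P_\varepsilon\ge R+2\varepsilon\chi$, by averaging over $\pi$. Every limit point of such algorithms as $\varepsilon\to0$ is tight. Proposition 1 and compactness give
$$\liminf\,(P_\varepsilon-R)/(2\varepsilon)\ge a_0\pi(I_3)+1.5\,\eta/M .$$
By Proposition 3, hard distributions for $Q_\varepsilon$ converge to $\pi$. Running Algorithm 2 against them gives
$$\limsup\,(Q_\varepsilon-R)/(2\varepsilon)\le a_0\pi(I_3)+1.1\,\eta/M .$$
Hence $P_\varepsilon>Q_\varepsilon$ for some rational $\varepsilon>0$.

It remains to put the prices in the required form. Each is $(w(m+3)/2,\,mw)$ for some rational $w$, with $m=3$ for $u,v$, with $m=9$ for $p,y$, and with $m=1$ for $q,x$. Replace each leaf by an $\wedge$ of $m$ leaves priced $(2w,w)$. This gives $f$. Reading each group in random order shows that $Q(f)\le Q_\varepsilon$.

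Conversely, simulate a pruning algorithm for $f$ by hiding each original reward at a random position of its group, with 1 in the other positions. Suppose the induced strategy reads $j$ leaves of the group when all are 1. It reads the hidden reward with probability $j/m$. If that reward is 1 it pays $jw$. If it is 0, it pays on average at least
$$\sum_{i\le j}\frac{2w+(m-i)w}{m}\ge\frac jm\cdot\frac{w(m+3)}2 .$$
Stopped when the root is determined, the simulation is cautious and no more expensive. So $P(f)\ge P_\varepsilon$. Scaling makes every $w$ an integer. □

## Proof of Theorem 3

The proof has three parts. We first extend the gap to strategies that stop early. We then show that a wide $\vee$ node behaves like a single leaf priced $(2w,w)$. Finally we iterate.

### Strategies that stop early

**Lemma 2.** *There are a tree $G$ with prices $(2w,w)$ for positive integers $w$, a random pair $(Z_0,Z_1)$ of a 0-input and a 1-input, and a number $P_G>Q(G)$, such that every pruning strategy satisfies*
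$$\mathbb E\,\mathrm{cost}(\tau,Z_1)\ge P_G\Pr[\text{hit}].$$
*Here a hit is a read of a leaf where $Z_0$ and $Z_1$ differ.*

*Proof.* Take $f$ from Theorem 2. Write $P=P(f)$, let $D_f$ be the sum of its 0-prices, and let $z_f$ be its number of 0-inputs. Put
$$b=z_fD_f,\quad r=b+D_f,\quad W=2r,\quad P_G=rW+P,\quad\theta=b/P_G .$$
Let $G=\bigvee_{j\le r}(Y_j\wedge f_j)$, where each $f_j$ is a copy of $f$ and each $Y_j$ is a leaf priced $(2W,W)$. Visit the children in random order, reading $Y_j$ first. A 0-child costs at most $2W$, so $Q(G)\le rW+Q(f)<P_G$.

In $Z_1$, exactly one uniformly chosen $Y_{j^*}$ is 1. The copies of $f$ receive independent inputs $\xi=(\xi_1,\dots,\xi_r)$ from the hard distribution for $P$. To obtain $Z_0$, with probability $\theta$ replace $\xi_{j^*}$ by a uniform 0-input, and otherwise set $Y_{j^*}=0$.

Assume that $\tau$ reads something. Define $\kappa_j(\xi)$ from its run with $j^*=j$. If the run does not enter $f_j$, put $\kappa_j=P$. Otherwise let $\kappa_j$ be its cost in $f_j$, after completing the evaluation of $f_j$ by a fixed pruning rule. Whether it enters $f_j$ does not depend on $\xi_j$, so $\mathbb E\,\kappa_j\ge P$. Also $\kappa_j\le D_f$. With $\kappa$ the mean of the $\kappa_j$, it suffices to show
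$$\mathbb E[\mathrm{cost}\mid\xi]-P_G\Pr[\text{hit}\mid\xi]\ge\kappa-P.\tag{3}$$

Let $s$ be the fraction of the $Y_j$ that $\tau$ reads on $\xi$ when all of them are 0. It reads $Y_{j^*}$ with probability $s$, and its expected cost on the $Y_j$ is at least $rWs(2-s)$.

Case 1: $s=1$. If $\tau$ wins $f_{j^*}$, it pays $\kappa_{j^*}$ there. If not, some 0-input of $f$ agrees with its reads, so it has no hit with probability at least $\theta/z_f$. Since $P_G\theta/z_f=D_f\ge\kappa_{j^*}$, (3) follows.

Case 2: $0<s<1$. The expected cost is at least $rWs+W/2$, and the hit probability is at most $s+\theta$. The left side of (3) is at least $W/2-P-b=D_f-P$.

Case 3: $s=0$. The run does not depend on $j^*$, and it enters some number $i\ge1$ of copies. The left side of (3) is at least $i-bi/r=iD_f/r\ge\kappa-P$. □

### Subtrees that give no warning

A *source* answers reads as a function of a hidden random seed and of the reads so far. A random input is one example. We need the following standard product property.

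**Lemma 3.** *Consider independent sources on disjoint subtrees. Let $\phi_i\ge0$ depend on the seed and transcript of source $i$. If $\mathbb E\,\phi_i\le b_i$ for every pruning strategy on subtree $i$, then $\mathbb E\prod_i\phi_i\le\prod_ib_i$ for every pruning strategy on the whole tree.*

*Proof.* Given the transcript of source $i$, let $\psi_i$ be the largest conditional expectation of $\phi_i$ over pruning continuations. The seeds remain independent given the joint transcript. Each read changes only one $\psi_i$, and does not increase it in expectation. So $\prod\psi_i$ is a supermartingale. It starts at most at $\prod b_i$, and its final value bounds the conditional expectation of $\prod\phi_i$. □

Let $\mu_z$ be a distribution on the $z$-inputs of a tree $F$. For a transcript $h$, let $\mu_z(h)$ be the probability of agreeing with $h$, and put $L(h)=\mu_1(h)/\mu_0(h)$. Call $h$ *open* if it does not win the root. Let $L^*\ge1$ be the maximum of $L$ over the open prefixes of a run. The constants $\delta>0$ and $\Lambda\ge1$ will be fixed later.

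**Definition 1.** *$F$ is **$\rho$-hard** if it has distributions $\mu_0,\mu_1$ under which every pruning strategy satisfies*
$$\Pr_{\mu_1}[\text{the root is won}]\le\mathbb E_{\mu_0}[\text{reads}]/\rho+\delta,\tag{4}$$
$$\mathbb E_{\mu_1}L^*\le\Lambda.\tag{5}$$

A *block* is an $\vee$ of $K$ copies of $F$. Under $\nu_0$ the copies are drawn independently from $\mu_0$. Under $\nu_1$, one uniformly chosen copy is drawn from $\mu_1$ instead.

**Lemma 4.** *Let $F$ be $\rho$-hard and $K\ge6\Lambda$. There is a source for the block, with access to a bit $z$, such that for every pruning strategy:*

*(a) the block becomes won exactly when the source looks at $z$ and finds 1;*

*(b) the transcript is within total variation distance $\sqrt{6\Lambda/K}$ of the transcript under $\nu_z$;*

*(c) if the source looks with probability $e$, the expected number of reads is at least $K\rho(e-\delta)$ when $z=0$, and at least $K\rho(e/2-\delta)$ when $z=1$.*

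*In addition, (d) the ratio $L=\nu_1/\nu_0$ satisfies $\mathbb E_{\nu_z}L^*\le8$ for $z=0,1$.*

*Proof.* Unmarked expectations are under $\nu_0$. Let $L_i$ be the ratio after $i$ reads. Suppose read $i$ follows transcript $h$. If the answer 1 would win the block, put $a_i=\nu_1(h,1)/\nu_0(h)$, and otherwise put $a_i=0$. Let $A_i=a_1+\dots+a_i$ and $H_i=L_i+A_i$. We omit the index for final values.

By (5), an open transcript that is possible under $\nu_1$ is also possible under $\nu_0$. Hence $H_i$ is a martingale starting at 1. It is the average of the corresponding martingales $H'=L'+A'$ of the $K$ copies. These are uncorrelated, because each read moves only one of them.

For one copy, (5) gives $\mathbb E\,L'^2\le\Lambda$. The martingale property also gives
$$\mathbb E\,A'^2\le2\,\mathbb E\sum_ia'_i\sum_{j\ge i}a'_j\le2\,\mathbb E\sum_ia'_iL'_{i-1}\le2\Lambda .$$
For the last step, $\mathbb E\sum a'_iL'_{i-1}$ is the $\mu_1$-expectation of the ratio just before the winning read, counted as zero if there is none. Thus $\mathbb E\,H'^2\le6\Lambda$, and
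$$\mathbb E(H-1)^2\le6\Lambda/K.\tag{6}$$

The source draws an input from $\nu_0$ and a uniform $U\in(0,1)$, and answers from that input. At the first read with $A_i\ge U$ it looks at $z$. If $z=1$, it answers 1. This gives (a), and $e=\mathbb E\min(A,1)$.

For $z=0$ the simulation is exact. For $z=1$, each winning transcript gets at most its true probability. An open final transcript $h$ gets probability $\nu_0(h)(1-A)_+$ in place of $\nu_0(h)L$. So the distance is at most $\mathbb E(1-H)_+$, and (6) gives (b).

Summing (4) over the copies yields $\mathbb E[\text{reads}]\ge K\rho(\mathbb EA-\delta)$. This is (c) for $z=0$. For $z=1$, apply the same inequality to the strategy stopped when $A_i\ge U$, and average over $U$. The claim follows from $\int_0^1\min(A,U)\,dU\ge\min(A,1)/2$.

Finally, Doob's inequality gives $\mathbb E(L^*)^2\le4\,\mathbb EH^2\le8$, which implies (d) for $z=0$. Stopping when $L_i$ first exceeds a level $s$ gives $\Pr_{\nu_1}[L^*>s]\le\mathbb E[L^*;L^*>s]$. Integrating over $s$ proves (d) for $z=1$. □

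### The recursion

Let $G$ be as in Lemma 2, with $|G|$ leaves priced $(2w_i,w_i)$. Put $Q_G=Q(G)$ and $D=\sum2w_i$, so that $P_G\le D$. Choose constants in the following order.

1. Choose $0<\beta\le1/16$ with $(1-8\beta)P_G>(1+\beta)^2Q_G$. Put $\delta=\beta P_G/D\le1/16$.
2. Choose an integer $m\ge1/\beta$ with $D\le\beta mQ_G/2$ and $m\exp(-2\beta^4m/25)\le\delta/2$.
3. Put $\Lambda=16^{m|G|}/\beta$.
4. Choose an integer $k\ge\max(3\Lambda,2/\beta)$ with $\zeta:=m|G|\sqrt{3\Lambda/k}\le\delta/10$.

Let $\Gamma$ be the $\wedge$ of $m$ copies of $G$, called *parts*. Given $F$, form $F'$ by replacing each leaf of $\Gamma$ priced $(2w,w)$ with a block of $2kw$ copies of $F$.

**Proposition 4.** *If $F$ is $\rho$-hard with $\rho\ge1$, then $F'$ is $\rho\rho_*$-hard, where $\rho_*=(1-8\beta)kmP_G/2$.*

*Proof.* We draw an input $z$ of $\Gamma$, and then draw each block $i$ independently from $\nu_{z_i}$. For $\mu_1'$, the parts receive independent copies of $Z_1$. For $\mu'_0$, with probability $1-\beta$ one uniformly chosen part receives $Z_0$ instead. With the remaining probability, $z$ is a uniform 0-input of $\Gamma$.

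*Proof of (5).* Let $h$ be open. The indicator of its won blocks is a 0-input of $\Gamma$, which has probability at least $\beta2^{-m|G|}$ under $\mu_0'$. Every $z$ consistent with $h$ equals 1 on those blocks. Comparing term by term gives
$$L(h)\le\beta^{-1}2^{m|G|}\prod_iL_i^*,$$
where the product runs over the blocks. Given $z$, Lemmas 3 and 4(d) bound its expectation by $8^{m|G|}$. This proves (5).

*Proof of (4).* Replace every block by the source of Lemma 4. Doing so one block at a time shows that the law of the transcript changes by at most $\zeta$.

By Lemma 4(a), the looks at the bits of a part form a randomized *pruning* strategy on $G$. Say that the part is hit when a source looks at a bit where $Z_0$ and $Z_1$ differ. Put $c=k\rho P_G\ge1$. For a pruning strategy on one part with bits $Z_1$, Lemmas 2 and 4(c) give
$$\mathbb E[\text{reads}]\ge k\rho\big(P_G\Pr[\text{hit}]-\delta D\big)=c\big(\Pr[\text{hit}]-\beta\big).\tag{7}$$

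Let $n_0=\lceil c/\beta\rceil$, and define
$$\Phi=\mathbf 1[\text{hit}]-(1+\beta)\min(\text{reads},n_0)/c .$$
Apply (7) to the strategy stopped after $n_0$ reads. Any later hit is offset by $\beta n_0/c\ge1$, so $\mathbb E\,\Phi\le\beta$. Moreover, $\Phi$ lies in an interval of length at most $5/\beta$. Hoeffding's lemma bounds $\mathbb E\exp(s\Phi)$ by $\exp(s\beta+25s^2/(8\beta^2))$ for $s>0$. Lemma 3 and Markov's inequality then give, for every pruning strategy on $F'$,
$$\Pr\Big[\sum_{\text{parts}}\Phi\ge2\beta m\Big]\le\exp(-2\beta^4m/25).$$

Apply this to the strategy stopped after $\lfloor jc/(1+\beta)\rfloor$ reads, for each $j=1,\dots,m$. Outside an event of probability $\delta/2$, at most $j+2\beta m$ parts have been hit by that time, for all these $j$.

If the root is won, every part is hit. Let $t_i$ be the number of the read that first hits part $i$. On a winning run outside the exceptional event,
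$$\frac1m\sum_i\min(t_i,cm)\ge\frac{c}{(1+\beta)m}\sum_{j=1}^m(m-2\beta m-j)_+\ge\frac{cm(1-3\beta)^2}{2(1+\beta)} .$$

Switching part $i$ to $Z_0$ leaves the run unchanged until read $t_i$. The switched run therefore makes at least $t_i$ reads. Put $\rho'=\rho\rho_*=(1-8\beta)cm/2$, and note that $(1-\beta)(1-3\beta)^2/(1+\beta)\ge1-8\beta$. Returning from the sources to the true distributions, we obtain
$$\mathbb E_{\mu_0'}\min(\text{reads},cm)\ge\rho'\Big(\Pr_{\mu_1'}[\text{the root is won}]-\zeta-\delta/2\Big)-\zeta cm .$$
Since $cm\le4\rho'$ and $5\zeta\le\delta/2$, this proves (4). □

*Proof of Theorem 3.* Let $F_0$ be a single leaf, which is 1-hard, and let $F_{d+1}=F_d'$. Then $F_d$ has $(kmD)^d$ leaves, and it is $\rho_*^d$-hard by Proposition 4.

For the upper bound, suppose an algorithm for $F$ costs at most $\sigma$ on 0-inputs and $2\sigma$ on 1-inputs. Evaluate the $2kw$ copies in a block in random order. This costs at most $2kw\sigma$ on a 0-input, and at most $(kw+2)\sigma$ on a 1-input. Both are at most $(1+\beta)k\sigma$ times the price of the replaced leaf.

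Evaluate the parts of $\Gamma$ in random order, using an algorithm that attains $Q_G$. The priced cost is at most $mQ_G$ on a 1-input, and at most $mQ_G/2+D\le(1+\beta)mQ_G/2$ on a 0-input. So $F'$ satisfies the same hypothesis with $\sigma\sigma_*$ in place of $\sigma$, where
$$\sigma_*=(1+\beta)^2kmQ_G/2<\rho_* .$$
Starting from $\sigma=1$ completes the proof. □

## Related Work

Saks and Wigderson (1986) proved that randomized depth-first pruning is optimal on uniform win/loss trees. Some irregularity is therefore necessary in Theorem 3. They also observed that directional search, which finishes one subtree before starting another, is not always optimal. Vereshchagin (1998) proved a polynomial gap for directional algorithms, and Amano (2010) obtained a gap of more than $0.0101$ in the exponent. Ito and Suzuki (2024) showed that general depth-first algorithms do no better than directional ones. Our exponent is much smaller than Amano's, but our lower bound allows any order of search.

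Pruning is sometimes built into the definition of an algorithm, as it is by Ito and Suzuki. Theorem 3 shows that this convention can change the randomized complexity of a tree by a polynomial factor.

In the other direction, Ben Daniel (2026) proves $\mathrm{Opt}(T)\ge n^{0.7537}$ for every win/loss tree with $n$ leaves. Algorithm 1 reads each leaf at most once (Huang 2015), so the exponent in Theorem 1 cannot exceed $0.247$.

Several of our tools are borrowed. We state the Saks–Wigderson bound using coupled inputs and strategies that may stop early, as Ben Daniel does. Delaying the read of an outer bit while simulating an inner function follows work on sabotage and conflict complexity (Ben-David and Kothari 2016; Gavinsky et al. 2019). The additional requirement here is Lemma 4(a): the simulation must not learn of a win before the simulated search has proved it. Lemma 3 is a product argument of the kind used by Nisan, Rudich, and Saks (1999) and by Drucker (2012).

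## Conclusion

Restricting rollouts to nonempty windows preserves correctness, but on some trees it increases the worst-case expected cost by a polynomial factor. No selection policy removes this loss, including hybrids of UCT and MT-SSS*. A rollout framework that contains a near-optimal algorithm for every tree must sometimes enter pruned subtrees.

Our trees are artificial and the constants are very large, so we make no claim about practical game programs. It remains open to determine the best exponent in Theorem 1, and to characterize the trees on which pruning loses nothing.
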